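# TWENTY QUESTIONS WITH NOISE IN THE IMAGE: OPTIMAL RATES FOR MANY TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a game of twenty questions in which a question is a set of pixels, its answer is the exact sum of an image over that set, and the noise is part of the image. The goal is to approximate an arbitrary image of $n$ pixels, in Euclidean norm, within a factor $1+\epsilon$ of its best approximation by $k$ pixels. For fixed $\epsilon$ and fixed failure probability, we show that the optimal number of adaptive, randomized questions has order $k\log n/\log 2k$ for all $n\ge 2k$. If $k\to\infty$ and $k=n^{o(1)}$, it is $(2+o(1))k\log n/\log k$, the same as for $k$ identical targets without noise. We also treat entropy loss for $k$ identical, uniformly placed targets in Gaussian noise whose energy is proportional to $k$. If $k\to\infty$ and $k\ll N\le 2k\log n/\log k$, the optimal reduction in entropy over $N$ questions is $(\frac12+o(1))\log k$ per question. For non-adaptive policies, the reduction per question is bounded.

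*Keywords:* twenty questions; search; entropy loss; question-dependent noise; coin weighing; sparse recovery; sequential experimental design

*2020 Mathematics Subject Classification:* Primary 62L05; Secondary 90B40; 94A12; 62C10

## 1. Introduction

An image of $n$ pixels contains $k$ bright targets, and we wish to find them by asking for sums of the image over sets of our choice. Jedynak, Frazier and Sznitman [13] analyzed the search for one target when each answer passes through a memoryless channel. They showed that the optimal reduction in expected entropy per question is the channel capacity, and that the non-adaptive dyadic policy attains it.

In their application to character localization, however, the answers are exact sums over a noisy image. The noise in an answer then depends on the queried set and is shared between overlapping sets. They use the channel as an approximation and leave question-dependent noise as an open problem. We treat the image model itself, for any number of targets, each occupying one pixel.

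Our main result is that, once the questions are adaptive, noise and unequal brightness cost almost nothing. We ask for an approximation of an arbitrary real image whose Euclidean error is at most $1+\epsilon$ times that of its $k$ brightest pixels. The policy is randomized, and $\epsilon$ and the failure probability are fixed. The optimal number of questions is then

$$\Theta\left(\frac{k\log n}{\log 2k}\right)\ \text{ for } n\ge 2k,\qquad (2+o(1))\frac{k\log n}{\log k}\ \text{ for } k\to\infty,\ k=n^{o(1)}.$$

For identical targets in Gaussian noise of comparable total energy, we deduce the Bayes optimal rate of entropy reduction. It is $(\frac12+o(1))\log k$ per question when $k\to\infty$ and the horizon satisfies $k\ll N\le 2k\log n/\log k$. Non-adaptive policies achieve only a bounded rate. Thus the optimality of non-adaptive questions found in [13] fails by a factor of order at least $\log k$.

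Without noise, the problem is that of weighing coins on a spring scale. The constant 2 goes back to the non-adaptive lower bound of Erdős and Rényi [8] and the designs of Lindström [15] and Cantor and Mills [3]. Bshouty [1] attained it for $k$ coins of equal weight using a Fourier form of these designs. For exactly sparse real vectors, $O(k\log n/\log k)$ questions suffice [2, 4]. Entropy loss with noiseless sums is studied in [10]. Search through memoryless channels that depend on the size of the queried set is studied in [14, 20].

With noise, our criterion is known as $\ell_2/\ell_2$ sparse recovery. Non-adaptive policies need $\Theta(k\log(n/k))$ measurements, even with arbitrary real weights [7, 9, 17]. This is also the best previous upper bound that we know for adaptive questions about sets. Indyk, Price and Woodruff [12] reduced the number of adaptive measurements to $O(k\log\log(n/k))$; see also [16, 18]. Their method encodes locations in weights whose range can be polynomial in $n$, which sets do not provide. For $k=n^\theta$ with $0<\theta<1$ fixed, our bound is $O(k)$ and uses only the weights 0 and 1.

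The lower bounds are short, and the main work is the policy. It has two ingredients. The first is a version of the classical weighing design that is stable under noise for all brightnesses, however unequal. The second is a pipeline in which designs of very different lengths share the same questions. The length of a design takes over the role of a large weight. Adding several messages and removing them one at a time is the idea of superposition coding [5]. Shrinking the candidate sets to raise the signal-to-noise ratio is taken from [12].

Sec. 2 formulates the problem, and Sec. 3 proves the lower bounds. Sec. 4 constructs the stable design and a policy for weak noise. Sec. 5 presents the pipelined policy, which makes the noise weak in $O(k)$ questions. Sec. 6 proves the main theorems, and Sec. 7 concludes.

## 2. Formulation of the problem

An image is a vector $x\in\mathbb R^n$, indexed by $[n]=\{1,\dots,n\}$. We write $x_A$ for $x$ with its entries outside $A$ set to zero, and call $\|x_A\|^2$ the *energy* of $A$. Norms are Euclidean unless marked otherwise, and logarithms are natural.

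A *question* is a set $A\subseteq[n]$, and its answer is

$$Y(A)=\sum_{i\in A}x_i .$$

The response used in Sec. 6 of [13] is $2Y(A)-Y([n])$. A *policy* chooses each question as a measurable function of the earlier answers and its own random bits. It is *non-adaptive* if its choices ignore the answers. We consider two objectives.

In the *Bayesian model*, $X_1,\dots,X_k$ are independent and uniform on $[n]$, and

$$x=\sum_{j=1}^k \mathbf 1_{X_j}+w .$$

The entries of $w$ are independent $N(0,\sigma^2k/n)$ variables, independent of $X=(X_1,\dots,X_k)$, and $\sigma>0$ is fixed. We minimize $E^\pi[H(p_N)]$ over policies $\pi$, where $p_N$ is the posterior law of $X$ after $N$ questions and $H$ is Shannon entropy. When $k=1$ and $n$ is a power of two, the responses to the dyadic questions are $\pm1$ plus independent $N(0,\sigma^2)$ errors. This is the normal channel of [13].

In the *worst-case model*, $x$ is arbitrary. Let $T_k(x)$ be its distance from the vectors with at most $k$ nonzero entries, which we call $k$-sparse. Fix $0<\epsilon<1$ and $0<\delta\le 1/3$. Let $N^*(n,k)$ be the least $N$ for which some policy, asking at most $N$ questions, returns a $k$-sparse $\hat x$ with

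$$P\big(\|x-\hat x\|\le(1+\epsilon)T_k(x)\big)\ge1-\delta\qquad\text{for every }x\in\mathbb R^n. \tag{1}$$

We now collect some tools. A *signed question* is a sum with weights in $\{-1,0,1\}$, and it costs at most two questions. For independent uniform signs $s_i$, Hoeffding's inequality gives

$$P\Big(\Big|\sum_i s_iv_i\Big|>t\|v\|\Big)\le2e^{-t^2/2}. \tag{2}$$

An *energy test of size $d$* on $A$ averages the squares of $d$ independent, randomly signed sums over $A$. It *succeeds* if its result lies in $[\frac12\|x_A\|^2,\,2\|x_A\|^2]$. By (2) and Bernstein's inequality, it fails with probability at most $2e^{-c_0d}$ for an absolute constant $c_0>0$.

Order the pixels by decreasing $|x_i|$, breaking ties by index. The first pixel of a set $c$ is its *peak*, and $r(c)$ denotes the norm of $x$ on the rest of $c$. An empty set has peak value 0.

**Lemma 1.** *Partition a set $W$ at random into cells, so that any two pixels share a cell with probability at most $1/Q$. Then $E\sum_c r(c)^4\le\|x_W\|^4/Q$.*

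*Proof.* Expand $r(c)^4$ and bound each diagonal term $x_i^4$ by $x_i^2$ times the squared peak value. This gives $r(c)^4\le\sum x_i^2x_{i'}^2$, summed over ordered pairs $i\ne i'$ in $c$. Sum over the cells and take expectations. ∎

## 3. Entropy Loss and the Capacity of a Question

A count of targets takes $k+1$ values, but it carries only about $\frac12\log k$ nats on average. For non-adaptive questions this is the variance argument of [8]. The adaptive version below is in the spirit of the dependence-balance bounds for channels with feedback [11, 19].

**Lemma 2.** *Let $X$ have any law on $[n]^k$, and let $x=\sum_j\mathbf 1_{X_j}$. Let $Y^N$ be the answers to a deterministic policy, and put $I=I(X;Y^N)$ and $J=\sum_jI(X_j;Y^N)$. Then*

$$I\le N\log(k+1),\qquad I\le\frac N2\log\Big(\pi e\Big(\frac16+\frac{kJ}{N}\Big)\Big).$$

*Proof.* We have $I=\sum_tH(Y_t\mid Y^{t-1})$, which gives the first bound.

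Let $p_{t,j}$ be the law of $X_j$ given $Y^t$, and let $A_t$ be the $t$th question. Conditioning the identity $Y_t=\sum_j 1\{X_j\in A_t\}$ on $Y^t$ and on $Y^{t-1}$ gives

$$Y_t-E[Y_t\mid Y^{t-1}]=\sum_j\big(p_{t,j}(A_t)-p_{t-1,j}(A_t)\big).$$

By the Cauchy–Schwarz and Pinsker inequalities, the square of this quantity is at most $\frac k2\sum_jD(p_{t,j}\|p_{t-1,j})$. The $j$th divergence has mean $I(X_j;Y_t\mid Y^{t-1})$, so

$$\sum_tE\operatorname{Var}(Y_t\mid Y^{t-1})\le kJ/2 .$$

An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$; see [6]. Jensen's inequality completes the proof. ∎

**Theorem 1.**

(a) *In the Bayesian model, every policy satisfies $E[H(p_N)]\ge H(p_0)-N\kappa_k$, where*

$$\kappa_k=\tfrac12\log\big(\pi e(\tfrac16+k\log(k+1))\big)=(\tfrac12+o(1))\log k .$$

(b) *In the Bayesian model, every non-adaptive policy satisfies $E[H(p_N)]\ge H(p_0)-\frac N2\log(1+\sigma^{-2})$.*

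(c) *For $n\ge2k$ we have $N^*(n,k)\ge k\log n/(4\log2k)$. Moreover, $N^*(n,k)\ge(2-o(1))k\log\lfloor n/k\rfloor/\log k$ as $k\to\infty$.*

*Proof.* For (a), condition on $w$ and on the random bits. They are independent of $X$, so this can only increase the information. It reduces the problem to Lemma 2. Independence of the $X_j$ gives $J\le I\le N\log(k+1)$, and (a) follows.

Part (b) is the Gaussian channel argument of [17]. Fix the random bits and choose an orthonormal basis for the span of the questions. The answers are equivalent to the outputs of at most $N$ parallel Gaussian channels. Each has noise variance $\sigma^2k/n$ and input variance at most $k/n$.

For (c), note that (1) requires exact recovery of $k$-sparse images. Take $x$ standard normal on $k$ fixed pixels. After fewer than $k$ questions its posterior has no atoms, so $N\ge k$.

Next take $k$ disjoint sets of $M=\lfloor n/k\rfloor\ge2$ pixels, and put one target of value 1 in each. For some value of the random bits, the policy recovers at least $\frac23M^k$ of these images. Let $X$ be uniform on the recovered configurations. Then

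$$I\ge k\log M-\log\tfrac32\ge\tfrac25k\log M,\qquad J\le k\log M\le\tfrac52I\le\tfrac52N\log(k+1).$$

Since $n\le2kM$, we obtain $k\log n/\log2k\le k+\frac52N\le4N$. The bound on $J$ and Lemma 2 also give $I\le(\frac12+o(1))N\log k$, which proves the last claim. ∎

## 4. A Non-Adaptive Policy for Weak Noise

In this section the targets are already separated into cells that contain very little noise. We read about $\frac12\log k$ nats of every target's location with about $k$ questions.

### 4.1. A stable weighing design

Let $P=2^p$ and $\Omega=\{-1,1\}^p$. For $S\subseteq[p]$, let $\chi_S(\omega)=\prod_{u\in S}\omega_u$. Inner products and the norm $\|\cdot\|_1$ on $\Omega$ refer to the uniform probability measure. The numbers $\langle z,\chi_S\rangle$ are the Fourier coefficients of $z$.

The triangular structure below is that of [1, 15]. Two choices make it stable. We use only sets $S$ of size close to $p/2$, so errors pass through few layers. We also use nested functions, so misreading a faint target does little harm.

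**Lemma 3.** *Let $0<\gamma<1/2$, let $P$ be sufficiently large in terms of $\gamma$, and let $D\le P^{1/2-\gamma}$ be a power of two. There are at least $(1-\gamma)P$ distinct sets $S_j\subseteq[p]$, and functions $f_{j,d}:\Omega\to\{0,1\}$ for $d\in[D]$, with the following property. Suppose that*

$$y=\sum_j\xi_jf_{j,d_j}+z,\qquad \max_S|\langle z,\chi_S\rangle|\le\eta,\qquad \max_j|\hat\xi_j-\xi_j|\le\eta .$$

*From $y$ and the $\hat\xi_j$ alone, one can compute digits $\hat d_j$ such that $\hat d_j=d_j$ whenever $|\xi_j|>P^\gamma D\eta$.*

*Proof.* Let the $S_j$ be the sets whose size is within $p^{2/3}$ of $p/2$. For large $P$ there are at least $(1-\gamma)P$ of them, and $D$ divides $2^{|S_j|-1}$.

Order the $2^{|S_j|-1}$ sign patterns on $S_j$ whose product is $+1$. Let $f_{j,d}(\omega)$ indicate that the restriction of $\omega$ to $S_j$ is among the first $d\,2^{|S_j|-1}/D$ patterns. Then

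$$\langle f_{j,d},\chi_{S_j}\rangle=\|f_{j,d}\|_1=\frac d{2D},\qquad\|f_{j,d}-f_{j,d'}\|_1=\frac{|d-d'|}{2D},$$

and $\langle f_{j,d},\chi_S\rangle=0$ unless $S\subseteq S_j$.

Decode in order of decreasing $|S_j|$. Compute

$$v_j=\Big\langle y-\sum_{i:\,S_i\supsetneq S_j}\hat\xi_if_{i,\hat d_i},\ \chi_{S_j}\Big\rangle,$$

and let $\hat d_j$ minimize $|v_j-\hat\xi_jd/(2D)|$ over $d\in[D]$.

To bound the errors, put $g_j=\xi_jf_{j,d_j}-\hat\xi_jf_{j,\hat d_j}$ and $b_j=\sum_{S_i\supsetneq S_j}\|g_i\|_1$. Then $|v_j-\hat\xi_jd_j/(2D)|\le b_j+\frac32\eta$. The choice of $\hat d_j$ therefore gives

$$\frac{|\hat\xi_j|\,|\hat d_j-d_j|}{2D}\le2b_j+3\eta,\qquad\|g_j\|_1\le2b_j+4\eta. \tag{3}$$

Let $G_t$ be the largest value of $2b_j+4\eta$ among sets whose size is $t$ less than the largest size used. A set has at most $p^u$ supersets with $u$ more elements, so

$$G_t\le4\eta+2\sum_{u=1}^tp^uG_{t-u}.$$

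By induction, $G_t\le4\eta(4p)^t$. Since $t\le2p^{2/3}$, this is at most $P^\gamma\eta/4$ for large $P$. If $|\xi_j|>P^\gamma D\eta$, then $|\hat\xi_j|>P^\gamma D\eta/2$, and (3) forces $|\hat d_j-d_j|<1$. ∎

### 4.2. The policy

From now on, $o(1)$ refers to $k\to\infty$ and is uniform in $n$ and $x$.

**Proposition 1.** *For every $\gamma>0$ there is $C$ such that the following holds for all large $k$ and all $n\ge k$. Given at most $k$ disjoint nonempty cells, a non-adaptive policy asks at most $(2+\gamma)k\log n/\log k+Ck$ questions and names one pixel in each cell. Put $r^2=\sum_cr(c)^2$. With probability $1-o(1)$, the policy names every peak whose absolute value exceeds $kr$.*

*Proof.* Fix a small $\beta>0$. Let $P$ be the largest power of two at most $\beta k$, and let $D$ be the largest power of two at most $P^{1/2-\beta}$. Split the cells into at most $k/((1-\beta)P)+1$ groups, each small enough for Lemma 3 with parameter $\beta$.

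Independently give each pixel a uniform sign $s_i$ and $t$ uniform digits $h_1(i),\dots,h_t(i)\in[D]$, where

$$t=\left\lceil\frac{\log(nk)}{(1-\beta)\log D-\log2}\right\rceil .$$

For the $j$th cell of a group, let $\xi_j$ be $s_ix_i$ at its peak. Ask for the sum $\hat\xi_j$ of $s_ix_i$ over the cell. Then, for each group, each $u\in[t]$ and each $\omega\in\Omega$, ask for the sum that gives weight $s_if_{j,h_u(i)}(\omega)$ to pixel $i$ of the group's $j$th cell, and weight 0 to all other pixels.

Adding 1 to the weight of every pixel with $s_i=-1$ turns each of these weightings into a set. Each sum therefore costs one question, once $Y(\{i:s_i=-1\})$ is known. The total is at most $tk(\frac1{1-\beta}+\beta)+k+1$, which is within the claimed bound for small $\beta$.

Put $\eta=k^{1/4}r$. By (2), all the $\hat\xi_j$ have error at most $\eta$ with probability $1-o(1)$. Call a position $u$ *spoiled* if the pixels other than the peaks contribute more than $\eta$ in absolute value to one of its sums. By (2), each position is spoiled with probability $o(1)$. By Markov's inequality, fewer than $\beta t/2$ positions are spoiled with probability $1-o(1)$.

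Since $P^\beta D\eta\le kr$, Lemma 3 recovers every unspoiled digit of every peak exceeding $kr$. In each cell, name a pixel whose digits agree most often with the decoded ones. The probability that some other pixel agrees with the peak of its cell in at least $(1-\beta)t$ positions is at most $n2^tD^{-(1-\beta)t}\le1/k$. Outside these exceptional events, every peak exceeding $kr$ is named. ∎

## 5. The Pipelined Policy

We next make the noise weak. A design for $m$ cells needs a signal-to-noise ratio polynomial in $m$. With a bounded number of questions per cell, it shrinks the cells enough to allow a design for $m^{16}$ cells. Reaching a power of $k$ takes about $\log\log k$ such stages, and we cannot afford to ask them separately.

Instead, different batches of cells perform different stages within the same questions. A late stage spreads each target over many questions, so it can be decoded despite interference from the early stages. An early stage is decoded afterwards, when the targets of the later stages have been found and subtracted.

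### 5.1. Description

Fix an integer $a\ge1$. Suppose that $n\le K^a$ and that the pixels are partitioned into $K$ *windows*, some possibly empty.

Put $m_0=1$, let $m_1$ be a large power of $2^8$, and put $m_{\ell+1}=m_\ell^{16}$ for $\ell\ge1$. Assume $K\ge m_1^4$, and let $L$ be the largest index with $m_L\le K^{1/4}$. Set

$$D_\ell=m_\ell^{1/8},\qquad\tau_\ell=4^{-\ell},\qquad R=4000a .$$

*Sorting.* Apply an energy test of size $m_1$ to each window. Discard the windows whose result is at most $8^{-K^{1/4}}$ times the largest result. Sort the others into $O(K^{1/4})$ classes according to the interval $[4^u,4^{u+1})$, $u\in\mathbb Z$, that contains their result.

The classes are processed separately. Dividing the answers by $2^u$, we may assume $u=0$. Pad the class with empty windows and cut it into *batches* of $m_L$ windows. For $0\le\ell\le L$, cut each batch into consecutive *$\ell$-blocks* of $m_\ell$ windows.

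*Screening.* For $\ell=0,\dots,L$ in turn, apply an energy test to the remaining pixels of each $\ell$-block. Its size is $m_1$ for $\ell=0$ and $m_\ell^{1/2}$ otherwise. If the result exceeds $4^{\ell+2}m_\ell$, replace all windows of the block by empty ones.

*Cells.* Independently give each pixel a uniform label $h_0(i)\in[m_1^{30}]$ and uniform labels $h_\ell(i)\in[D_\ell]^R$ for $1\le\ell<L$. Let $h_L:[n]\to[D_L]^R$ be injective. Such a map exists because $D_\ell^R\ge m_{\ell+1}^{30a}$ and $m_{L+1}>K^{1/4}$.

An *$\ell$-cell* consists of the pixels of one window having given values of $h_0,\dots,h_{\ell-1}$. For $1\le\ell\le L$, two pixels share an $\ell$-cell with probability at most $m_\ell^{-30}$. An $(L+1)$-cell has at most one pixel.

In each nonempty window, ask for a randomly signed sum over every 1-cell. Make the cell with the largest absolute sum *current*, and declare the window *active*.

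*Stage $\ell$, for $1\le\ell\le L$.* Each $\ell$-block uses Lemma 3 with $P=2m_\ell$, $D=D_\ell$ and $\gamma=1/16$. It draws fresh signs $s_i$ for the pixels and fresh signs $\zeta_{u,\omega}$ for $0\le u\le R$ and $\omega\in\Omega$.

The block's *reading* is a vector of $2(R+1)m_\ell$ sums, indexed by $(u,\omega)$. If its $j$th window is active, a pixel $i$ in that window's current cell has weight

$$\zeta_{0,\omega}\,s_i\,\chi_{S_j}(\omega)\quad(u=0),\qquad\zeta_{u,\omega}\,s_i\,f_{j,h_\ell(i)_u}(\omega)\quad(1\le u\le R).$$

All other pixels have weight 0. The reading is the sum of a *peak part*, due to the peaks of the current cells, and a *remainder*. Let $\xi_j$ be $s_ix_i$ at the peak of the $j$th current cell, with $\xi_j=0$ for inactive or unused indices.

Given an estimate of the reading, multiply it entrywise by $\zeta$. Let $\hat\xi_j$ be the Fourier coefficient at $S_j$ of the part with $u=0$. Decode a digit from each of the other $R$ parts by Lemma 3.

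An active window stays active if $|\hat\xi_j|\ge\tau_\ell$. Its current cell then shrinks to the pixels whose label $h_\ell$ equals the decoded string. After stage $L$, list each pixel remaining in an active window's cell and ask for its value. We call it the window's *final pixel*.

*Schedule.* Questions are asked in *ticks* of $2(R+1)m_L$ signed questions. Batch $b$ performs stage $\ell$ at tick $b+t_\ell$, where

$$t_\ell=2^L-2^{L-\ell}.$$

The readings of its $\ell$-blocks are concatenated in order. The tick asks for the sum of these concatenated vectors over all participating batches. Distinct batches have disjoint pixels, so every weight lies in $\{-1,0,1\}$.

*Cancellation.* When a batch finishes stage $L$, consider each of its $\ell$-blocks with $\ell\ge2$.

- If every window of the block that took part in stage $\ell$ has a final pixel with $|x_i|\ge\tau_\ell$, compute the contribution of these final pixels to the block's reading.
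- Otherwise, *repeat* the block: ask for its stage-$\ell$ reading on its own, with the original weights.

In either case, subtract the resulting vector from the stored answers of that tick. Stage $\ell$ of a tick is decoded from the stored answers once all its higher stages have been cancelled. No lower stage of that tick has been cancelled by then.

This schedule can be carried out. Stage $L$ is decoded at once. For $\ell<L$, a batch performing stage $\ell'>\ell$ at tick $b+t_\ell$ finishes at tick $b+t_\ell+t_L-t_{\ell'}$. This precedes tick $b+t_{\ell+1}$, because

$$t_L-t_{\ell+1}=2^{L-\ell-1}-1<t_{\ell+1}-t_\ell .$$

### 5.2. Analysis

Call an $\ell$-block *accurate* if, at stage $\ell$, all $|\hat\xi_j-\xi_j|\le\tau_\ell/4$ and the label of every peak with $|\xi_j|\ge\tau_\ell/2$ is decoded correctly.

**Lemma 4.** *Let $m_1$ be sufficiently large in terms of $a$. Conditionally on the sorting, each $\ell$-block with $1\le\ell\le L$ is accurate with probability at least $1-m_\ell^{-17}$.*

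*Proof.* Write $m=m_\ell$. Call an $\ell$-block *clean* if, after screening, its energy is at most $m^{33/32}$ and all its $\ell$-cells have $r(c)\le m^{-2}$.

If the block's own screening test succeeds, its remaining energy is at most $2\cdot4^{\ell+2}m\le m^{33/32}$. The labels are independent of the screening. By Lemma 1 and Markov's inequality, the block fails to be clean with probability at most

$$2e^{-c_0\sqrt m}+m^{33/16+8-30}\le m^{-19}.$$

Cleanliness concerns all cells, so it does not depend on which cells the policy follows.

Fix an $\ell$-block and the positions it occupies in its tick. For each $\ell'>\ell$, these positions lie within those of at most one $\ell'$-block performing stage $\ell'$. For each $\ell'<\ell$, they are occupied by the $\ell'$-blocks of at most one $\ell$-block of another batch. Our block, these higher blocks and these other $\ell$-blocks are all clean except with probability $(\ell+1)m^{-19}$.

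Assume that they are clean, and condition on everything drawn or observed before the tick. The current cells are then fixed and the signs are fresh. Our block's stored answers differ from its peak part by two kinds of error.

*Stages at least $\ell$.* In a clean $\ell'$-block, the non-peak pixels of the current cells have total norm at most $m_{\ell'}^{-3/2}$. By (2), all entries of its remainder are at most $1/m_{\ell'}$ in absolute value, except with probability $4(R+1)m_{\ell'}e^{-m_{\ell'}/2}$.

If such a block is repeated, cancellation removes its reading entirely. If it is not repeated, each final pixel used in its cancellation exceeds $m_{\ell'}^{-2}$ in absolute value. That pixel is therefore the peak of its stage-$\ell'$ cell, and cancellation leaves exactly the remainder. In either case, our own remainder and all higher stages together contribute at most $2/m$ to each entry.

*Stages below $\ell$.* Let $z$ be the sum of their readings at our positions. By (2), each entry of each such reading is at most $m^{1/32}$ times the norm of $x$ on the block that produced it. The probability of any exception is smaller than every fixed power of $1/m$. Since $m_{\ell'}\le m^{1/16}$ for $\ell'<\ell$, we obtain

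$$\|z\|\le\ell\,\big(m^{1/16}\cdot2(R+1)m^{1/16}\cdot m^{33/32}\big)^{1/2}\le m^{5/8}.$$

The vector $z$ is independent of our signs $\zeta$. By (2) again, every Fourier coefficient of each of the $R+1$ parts of $\zeta z$ is at most

$$m^{1/16}\cdot m^{5/8}/(2m)=\tfrac12m^{-5/16}$$

in absolute value, with a similarly negligible probability of exception.

Thus $|\hat\xi_j-\xi_j|\le\eta:=m^{-5/16}$, and Lemma 3 applies with this $\eta$. For large $m_1$ we have $\eta\le\tau_\ell/4$ and $P^{1/16}D_\ell\eta\le2m^{-1/8}<\tau_\ell/2$. The block is therefore accurate. The exceptional probabilities sum to at most $m^{-17}$. ∎

**Proposition 2.** *For every integer $a\ge1$ and every $0<\delta<1/5$ there is $C$ with the following property. Given $K$ windows partitioning $n\le K^a$ pixels, some policy asks at most $CK$ questions in expectation, for every image, and lists at most $K$ pixels. If pixel $i$ of window $W$ satisfies*

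$$\|x_{W\setminus\{i\}}\|^2\le\delta x_i^2,\qquad|x_i|>2^{-K^{1/4}}\|x\|, \tag{4}$$

*then it is listed with probability at least $1-5\delta$.*

*Proof.* Take $m_1$ large in terms of $a$ and $\delta$. If $K<m_1^4$, then $n$ is bounded, so we read every pixel and list the peaks. Otherwise use the pipelined policy. In an accurate $\ell$-block, the following two facts hold.

1. A window that stays active retains its peak, and that peak has absolute value at least $\frac34\tau_\ell=3\tau_{\ell+1}$.
2. An active window whose current peak has absolute value at least $2\tau_\ell$ stays active.

We first count questions. A class of $K'$ windows needs at most $K'/m_L+1+2^L$ ticks. Since $2^L\le m_L\le K^{1/4}$, these cost $O(K'+K^{1/2})$ questions. Sorting, screening, the initial cells and the final values cost $O(1)$ per window, including padding. Over all classes, this is $O(K)$.

By facts 1 and 2, an $\ell$-block is repeated only if there is an inaccuracy in one of its $(\ell-1)$-blocks, in the block itself, or in a block containing it. By Lemma 4 this has probability at most

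$$m_\ell m_{\ell-1}^{-17}+\sum_{\ell'\ge\ell}m_{\ell'}^{-17}\le2/m_{\ell-1}.$$

These bounds are summable in $\ell$, so repetitions also cost $O(K)$ in expectation.

Now let $i$ satisfy (4). The results of the sorting tests have expected sum $\|x\|^2$. By Markov's inequality, the probability that the test of $W$ succeeds but $W$ is discarded is at most $2^{1-K^{1/4}}$. If the test succeeds, then in the units of its class the energy of $W$ lies in $[\frac12,8]$. In particular, $|x_i|\ge\frac12=2\tau_1$.

The window survives screening at level 0 if that test succeeds. At level $\ell\ge1$ it survives if the tests of its $\ell$-block and of all $(\ell-1)$-blocks inside that block succeed. Indeed, the remaining energy is then at most $2\cdot4^{\ell+1}m_\ell$, so the result is at most $4^{\ell+2}m_\ell$.

When the first current cell is chosen, the other pixels of $W$ contribute a vector of sums with expected squared norm at most $\delta x_i^2$. Its norm is less than $|x_i|/2$ with probability at least $1-4\delta$. In that case the cell of $i$ is chosen. If all blocks containing $W$ are also accurate, facts 1 and 2 show that $i$ is listed.

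Apart from the term $4\delta$, the sum of these failure probabilities tends to zero as $m_1\to\infty$, uniformly in $K\ge m_1^4$. This proves the proposition. ∎

### 5.3. From windows to whole images

We now apply Proposition 2 with geometrically decreasing numbers of windows, following [9, 12]. To secure the second condition in (4), we use the following special case of a theorem of Bshouty and Mazzawi [2]. *For every $b$ there is $C$ such that, for $q\ge2$ and $n\le q^b$, some 0–1 matrix with $n$ columns and at most $Cq$ rows has every set of at most $q$ columns linearly independent over $\mathbb R$.*

**Proposition 3.** *Fix an integer $a\ge1$ and $\epsilon,\delta\in(0,1)$. For all large $k$ and all $n\le k^a$, some policy asks $O(k)$ questions and returns a list $\mathcal L$ of $O(k)$ pixels with the following property. For every image $x$, every set $B$ of at most $k$ pixels and every $T\ge\|x_{B^c}\|$,*

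$$P\big(\|x_{B\setminus\mathcal L}\|^2\le\epsilon T^2\big)\ge1-\delta .$$

*Proof.* Listed pixels are omitted from all later questions, so they may be regarded as zero.

*Preliminary step.* Put $q=\lceil k^{1/20}\rceil$, and assign the pixels independently and uniformly to $\lceil k/q\rceil$ groups. By Chernoff's bound, with probability $1-o(1)$ every group contains at most $2q$ pixels of $B$.

On each group $g$, ask for $Ax_g$, where $A$ is a 0–1 matrix with $O(q)$ rows and any $4q$ or fewer columns independent. Let $\hat x_g$ minimize $\|Ax_g-Av\|$ over $2q$-sparse vectors $v$ supported on $g$. List its support. This uses $O(k)$ questions and lists $O(k)$ pixels.

A submatrix of at most $4q$ columns has Gram determinant at least 1, and its singular values are at most $k$. Its smallest singular value is therefore at least $k^{-4q}$. Also $\|A\|\le k^a$. Comparing $\hat x_g$ with $x_{g\cap B}$ gives

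$$\|x_g-\hat x_g\|\le(1+2k^{4q+a})\|x_{g\setminus B}\|.$$

Hence the unlisted pixels have norm at most $2^{k^{1/10}}T$ for large $k$. Condition on an outcome for which this holds.

*Rounds.* Let $U$ be the least integer with $4^U>k$. In round $u=0,\dots,U-1$, assign the unlisted pixels independently and uniformly to $K_u=\lceil\Lambda k2^{-u}\rceil\ge\sqrt k$ windows. Apply Proposition 2 with parameters $2a$ and $\delta'$. We choose $\delta'$ small and then $\Lambda\ge1$ large. The expected number of questions and the size of the list are $O(k)$.

Let $B_0$ be the unlisted part of $B$ before round 0. Call $i\in B_u$ *visible* if $x_i^2>2^{u-1}\epsilon T^2/k$. Let $B_{u+1}$ consist of the visible pixels of $B_u$ that round $u$ misses. Let $\mathcal G_u$ be the event that $|B_v|\le k4^{-v}$ for all $v\le u$.

On $\mathcal G_u$, the pixels dropped as invisible in rounds $0,\dots,u$ have total energy at most

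$$\sum_{v\ge0}k4^{-v}\cdot2^{v-1}\epsilon T^2/k=\epsilon T^2. \tag{5}$$

Consider a visible $i\in B_u$ on this event. It shares its window with another visible pixel with probability at most $1/\Lambda$. All other unlisted pixels have energy at most $2T^2$, so their expected energy in its window is at most $2T^2/K_u\le4x_i^2/(\Lambda\epsilon)$.

For large $\Lambda$, the first condition in (4), with $\delta'$ in place of $\delta$, therefore holds with probability at least $1-\delta'$. The second holds for large $k$, since $K_u^{1/4}\ge k^{1/8}$. Thus $i$ is missed with probability at most $6\delta'$.

By induction, $E[|B_{u+1}|\,1_{\mathcal G_u}]\le(6\delta')^{u+1}k$. Markov's inequality gives

$$P(\mathcal G_U^c)\le\sum_{u\ge1}(24\delta')^u\le\delta/3$$

for small $\delta'$. On $\mathcal G_U$ the set $B_U$ is empty, and (5) gives the required bound.

Finally, stop the policy when it reaches $3/\delta$ times our bound on its expected number of questions. This adds at most $\delta/3$ to the failure probability. ∎

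## 6. Optimal Rates

We can now combine the two policies. The pipelined policy finds $k$ nearly noiseless cells, and the non-adaptive policy finds their peaks.

### 6.1. Arbitrary images

**Theorem 2.** *Fix $0<\epsilon<1$ and $0<\delta\le1/3$.*

(a) *For every $\gamma>0$ there are $C$ and $k_0$ such that*

$$N^*(n,k)\le(2+\gamma)\frac{k\log n}{\log k}+Ck\qquad\text{for all }n\ge k\ge k_0 .$$

(b) *For all $k\ge1$ and $n\ge2k$, $N^*(n,k)=\Theta(k\log n/\log2k)$, with constants depending only on $\epsilon$ and $\delta$.*

(c) *If $k\to\infty$ and $k=n^{o(1)}$, then $N^*(n,k)=(2+o(1))k\log n/\log k$.*

*Proof.* We begin with (a). Let $B$ be the $k$ brightest pixels, and put $T=\|x_{B^c}\|=T_k(x)$. Assign the pixels independently and uniformly to $k^{13}$ cells. Draw signs $s_i$ and define a smaller image by

$$y_c=\sum_{i\in c}s_ix_i .$$

A question about $y$ is a signed question about $x$. Let $B'$ be the set of cells meeting $B$.

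With probability $1-o(1)$, the pixels of $B$ lie in distinct cells and every cell has

$$r(c)\le k^{-3}T. \tag{6}$$

For cells outside $B'$, this follows from Lemma 1 applied to $B^c$. For cells in $B'$, it follows because their total energy from $B^c$ has mean at most $k^{-12}T^2$.

By (2) and (6), with probability $1-o(1)$ every $|y_c|$ is within $k^{-2}T$ of the absolute value of the peak of $c$. Also, the energy of $y$ outside $B'$ has mean at most $T^2$. It is therefore at most $3T^2/\delta$ with probability at least $1-\delta/3$.

Apply Proposition 3 to $y$ with parameters $13$, $\epsilon\delta/3$ and $\delta/3$. With conditional probability at least $1-\delta/3$, its list satisfies $\|y_{B'\setminus\mathcal L}\|^2\le\epsilon T^2$.

Read the listed entries of $y$. Let $\mathcal L'$ consist of the $k$ largest in absolute value, or all of them if there are fewer, and drop any empty cells. Then $\|y_{\mathcal L'}\|\ge\|y_{B'\cap\mathcal L}\|$, which gives

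$$\|y_{B'\setminus\mathcal L'}\|^2\le\|y_{\mathcal L'\setminus B'}\|^2+\epsilon T^2 .$$

Let $V$ be the set of peaks of the cells in $\mathcal L'$. The two norms in this display are within $k^{-3/2}T$ of $\|x_{B\setminus V}\|$ and $\|x_{V\setminus B}\|$, respectively. Since $\|x_{V\setminus B}\|\le T$, it follows that

$$\|x_{V^c}\|^2=T^2+\|x_{B\setminus V}\|^2-\|x_{V\setminus B}\|^2\le(1+\epsilon+o(1))T^2 .$$

So far we have asked $O(k)$ questions. Apply Proposition 1 to the cells in $\mathcal L'$, for which (6) gives $r^2\le k^{-5}T^2$. Read the set $V'$ of named pixels and return $\hat x=x_{V'}$. With probability $1-o(1)$, the missed peaks have energy at most $k(kr)^2\le k^{-2}T^2$. For large $k$ we conclude that, with probability at least $1-\delta$,

$$\|x-\hat x\|^2\le(1+2\epsilon)T_k(x)^2. \tag{7}$$

This proves (a). Together with Theorem 1(c), it proves (c), and it proves (b) for $k\ge k_0$.

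It remains to give the upper bound in (b) for $k<k_0$. If $n<k_0$, read every pixel. Otherwise run the policy for $k_0$, which uses $O(\log n)$ questions, and keep the $k$ brightest pixels of its output.

The $j$th brightest output pixel is no brighter than the $j$th brightest pixel of $x$. The energy deficit over the first $k$ ranks is therefore at most the deficit over the first $k_0$ ranks. By (7), the latter is at most $2\epsilon T_{k_0}(x)^2\le2\epsilon T_k(x)^2$. Hence (1) holds. ∎

### 6.2. Entropy loss

The next theorem is the counterpart, for noise in the image, of the formula $H(p_0)-NC$ of [13]. The leading term of the optimal rate does not depend on the fixed noise level.

**Theorem 3.** *In the Bayesian model with $\sigma$ fixed, suppose that $k\to\infty$, $N/k\to\infty$ and $N\le2k\log n/\log k$. Then*

$$\inf_\pi E^\pi[H(p_N)]=H(p_0)-(1+o(1))\frac N2\log k .$$

*Proof.* Theorem 1(a) gives the lower bound. For the upper bound, fix $0<\gamma<1/3$ and put

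$$n_1=\big\lfloor k^{(1-\gamma)N/(2k)}\big\rfloor\le n .$$

Then $\log n_1/\log k\to\infty$. Partition the pixels into $n_1$ tiles of size at most $2n/n_1$, and let $y$ be the image of tile sums. Its noise $w'$ has independent normal entries. Their variances are at most $2\sigma^2k/n_1$ and sum to $\sigma^2k$.

With probability $1-o(1)$, the targets occupy a set $B$ of $k$ distinct tiles, $\|w'\|^2\le2\sigma^2k$, and $\|w'\|_\infty\le1/k$.

Apply Theorem 2(a) to $y$ with $\delta=\gamma$ and a small $\epsilon$. The number of questions is at most $(2+\gamma)(1-\gamma)N/2+Ck$, which is eventually at most $N$. Let $V$ be the support of the output. On success, $\|y_{V^c}\|^2\le(1+3\epsilon)\|y_{B^c}\|^2$, and so

$$\tfrac14|B\setminus V|\le\|y_{B\setminus V}\|^2\le6\epsilon\sigma^2k+1/k .$$

For small $\epsilon$ and large $k$, the expected number of targets outside the tiles of $V$ is therefore at most $3\gamma k$.

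Let $q_j$ be the probability that $X_j$ lies in these tiles, which contain at most $2kn/n_1$ pixels. Conditioning on whether it does shows that its expected posterior entropy is at most

$$\log2+q_j\log(2kn/n_1)+(1-q_j)\log n .$$

Summing over $j$ and using subadditivity of entropy, we obtain

$$H(p_0)-E[H(p_N)]\ge(1-3\gamma)k\log\frac{n_1}{2k}-k\log2=(1-3\gamma)(1-\gamma-o(1))\frac N2\log k .$$

Letting $\gamma\to0$ completes the proof. ∎

## 7. Conclusion

We have determined the order of the number of set questions needed to find $k$ targets in an arbitrary noisy image, in the sense of (1). For $k\to\infty$ with $k=n^{o(1)}$, we have also determined the leading constant, which is that of noiseless coin weighing. In the Bayesian model, over the horizons of Theorem 3, adaptive questions gain about $\frac12\log k$ nats each, while non-adaptive questions gain a bounded amount.

These results count questions and assume exact real answers. The constants are very large. The preliminary step of Proposition 3 uses exhaustive search, although every other step needs only polynomially many arithmetic operations.

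Several problems remain. We do not know the leading constant when $k$ is a fixed power of $n$, where the two terms of Theorem 2(a) are comparable. The pipeline uses many rounds of adaptivity, and we do not know how many are necessary for set questions. Finally, the characters in the application of [13] cover many pixels, and it would be useful to know how the shape of a target affects the optimal rate.
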